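# Certified Neural Control from Discontinuous Robust MPC and the Price of Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for neural approximations of robust model predictive control (MPC) usually rest on a uniform bound on the approximation error. No continuous network meets such a bound where the MPC law has a large jump. We show that constraint satisfaction and stability can be transferred nonetheless. We consider Lipschitz plants with hard, possibly nonconvex constraints, and an MPC with a linear terminal controller whose tubes are designed for a disturbance bound $\bar w$. No regularity of the MPC law is assumed. From MPC solutions on a cover of known radius, we construct an ordinary ReLU state feedback with an a priori Lipschitz constant. Given any distribution of feasible initial states, the network can be chosen to satisfy the constraints and an input-to-state stability estimate from all but a fraction $\eta$ of them. In the maximum norm, this holds for every disturbance up to $\eta\bar w/(96nN^3)$, where $n$ is the state dimension and $N$ the horizon. With a smaller explicit margin, $n+1$ such networks cover all feasible initial states. One of them is selected at the initial time and never changed. An example shows that the factor $\eta/n$ and the number $n+1$ are optimal. The size of the networks is exponential in $n$.

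## 1 Introduction

Model predictive control handles nonlinear dynamics and hard constraints at the cost of solving an optimization problem at every sampling instant. A neural network can remove this cost, but only if the guarantees of the MPC survive the replacement. See [1] for a recent review.

The standard argument makes the MPC robust to a small input error and then shows that the approximator stays within that error. Hertneck et al. [2] validate the error statistically after training. Tokmak et al. [3] bound it for kernel interpolants, given a bound on a kernel norm of the MPC law. Li and You [4] obtain a priori network sizes for linear MPC. Other methods check or correct the output of the network with an additional mechanism [5, 6].

Alsmeier, Pfefferkorn and Findeisen [7] derive a deterministic certificate from data coverage and Lipschitz constants. They aim to include MPC laws that are not globally Lipschitz, and argue that process noise keeps the state away from the null set on which regularity fails. Their result requires a bound on the local Lipschitz constants of the law. It also requires that every regular state have a training point in its own neighborhood of regularity. They name the relaxation of their regularity assumptions as future work.

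The difficulty is real. Nonconvex MPC laws can be discontinuous [8], for instance where the controller chooses a side of an obstacle, and some plants admit no continuous stabilizer [9]. The conditions of [7] exclude every jump larger than twice the admissible input error (Section 2.3). This raises the question of whether an ordinary, continuous network can inherit the guarantees of a general robust nonlinear MPC, and at what price.

We answer this question for Lipschitz plants and tube-tightened MPC with a linear terminal controller. We use no constraint qualification, second-order condition, noise density or Lipschitz constant of the MPC law. Our contributions are as follows.

(i) One explicit ReLU network is certified, in the worst case over disturbances, outside a set of initial states of prescribed probability $\eta$. Its disturbance margin is smaller than that of the tubes by a factor polynomial in $n$, $N$ and $1/\eta$. Under random noise of any prescribed law, with amplitude up to a quarter of the design bound, the failure probability over the infinite horizon can be made at most $\eta$ (Theorem 6 and Corollary 7).

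(ii) A family of $n+1$ such networks covers all feasible initial states with a positive margin, without switching during operation (Theorem 8).

(iii) In the maximum norm and for fixed horizon, the margin and the Lipschitz constant in (i) have the optimal order in $\eta$ and $n$. The number $n+1$ is also optimal. These lower bounds hold for all continuous state feedbacks (Theorem 11).

The construction builds on three known ideas. Ranking overlapping regions with local controllers is the basis of sequential composition [10], LQR-trees [11] and patchy feedback [12], all of which yield discontinuous laws. Shifted grids and random partitions are classical in algorithms and in Lipschitz extension [13, 14]. Networks that are accurate outside thin transition layers appear in approximation theory [15]. What we add is a way to keep an entire tube of closed-loop trajectories out of these layers, although the trajectories themselves depend on where the layers are placed. The count $n+1$ is related to covering invariants in motion planning and stabilization [16, 17].

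Section 2 describes the MPC and the guarantee to be transferred. Section 3 constructs and certifies the networks. Section 4 gives the example behind the lower bounds, and Section 5 concludes.

## 2 Robust MPC as a Source of Plans

### 2.1 System and Control Task

Consider
$$x_{k+1}=f(x_k,u_k)+w_k,\qquad x_k\in\mathcal X\subset\mathbb R^n,\quad u_k\in\mathcal U\subset\mathbb R^m, \tag{1}$$
where $\mathcal X$ and $\mathcal U$ are compact but need not be convex. Throughout, $\|\cdot\|$ is a fixed $p$-norm with $1\le p\le\infty$, and $c_p=n^{1/p}$. Thus $\|x\|_\infty\le\|x\|\le c_p\|x\|_\infty$. We write $\mathbb B(z,r)$ for the closed ball, $\mathbb B(r)=\mathbb B(0,r)$, and $\oplus$ for the Minkowski sum.

**Assumption 1.** The map $f$ is continuous. There are a matrix $K$ and a constant $\lambda>0$ such that
$$\|f(x,Kx+c)-f(x',Kx'+c)\|\le\lambda\|x-x'\|$$
whenever $x,x'\in\mathcal X$ and $Kx+c,\,Kx'+c\in\mathcal U$.

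Every plant that is Lipschitz in the state satisfies this with $K=0$, which is the setting of [7, 18]. A nonzero $K$ describes tube MPC with a linear ancillary feedback. We put $\Lambda=\max\{1,\lambda\}$.

### 2.2 Robust MPC Design

Fix a horizon $N\ge1$ and a design disturbance bound $\bar w>0$. The tube radii are
$$\rho_j=s_j\bar w,\qquad s_0=0,\quad s_{j+1}=\lambda s_j+1 .$$
Thus $s_j=1+\lambda+\dots+\lambda^{j-1}$, which increases with $j$.

**Assumption 2.** There are a matrix $K_T$ and compact sets $\mathcal X_T\ni0$ and $\Phi$ such that:

(i) $\mathcal X_T\oplus\mathbb B(\rho_N)\subseteq\Phi\subseteq\mathcal X$;

(ii) $K_Tx\in\mathcal U$ and $f(x,K_Tx)\in\mathcal X_T$ for all $x\in\Phi$;

(iii) there are $\beta\in\mathcal{KL}$ and $\chi\in\mathcal K$ such that all runs of (1) with $u_k=K_Tx_k$ that stay in $\Phi$ satisfy $\|x_k\|\le\beta(\|x_0\|,k)+\chi(\sup_i\|w_i\|)$.

A *plan* is a sequence $(z_0,v_0,\dots,z_{N-1},v_{N-1},z_N)$ with $z_N\in\mathcal X_T$ and
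$$z_{j+1}=f(z_j,v_j),\qquad \mathbb B(z_j,\rho_j)\subseteq\mathcal X,\qquad v_j+K\mathbb B(\rho_{j+1})\subseteq\mathcal U \tag{2}$$
for $0\le j<N$. The MPC minimizes a cost over the plans with $z_0=x$ and applies $\kappa(x)=v_0$. Its feasible set is $\mathcal X_N$. Our guarantees use only (2) and the terminal constraint, so local minimizers and inconsistent choices of solution branch are allowed.

**Remark 3.** Consider the scheme of [7, 18] with $\lambda\ge1$, a linear terminal controller, and the sublevel set $\Phi$ in the interior of $\mathcal X$. If it is designed for the disturbance bound $w_{\rm d}$, its terminal condition gives $\mathcal X_T\oplus\mathbb B(\lambda^{N-1}w_{\rm d})\subseteq\Phi$. Its terminal cost is a Lipschitz Lyapunov function, which gives Assumption 2(iii) [19]. Hence our assumptions hold, and all its solutions are plans, with $K=0$ and
$$\bar w=\lambda^{N-1}w_{\rm d}/s_N\ \ge\ w_{\rm d}\max\{1/N,\,1-1/\lambda\}.$$

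### 2.3 The Guarantee to Be Transferred

The conditions of [7, Section 3.3] imply that a continuous network is within $\epsilon$ of $\kappa$ at every regular state. By continuity, any two limits of $\kappa$ along regular states converging to the same point then differ by at most $2\epsilon$. Larger jumps are therefore excluded, even if they occur on a null set. We give up uniform closeness to $\kappa$ and aim directly at the closed-loop property.

**Definition 4.** A run of (1) *succeeds* if the following hold.

- We have $x_k\in\mathcal X$ and $u_k\in\mathcal U$ for all $k$.
- From some time $\tau\le N$ on, $x_k\in\Phi$ and $u_k=K_Tx_k$.
- We have $\tau=0$ if $\|x_0\|\le\bar w/2$.

Successful runs satisfy a common input-to-state stability estimate. Assume without loss of generality that $\beta(r,0)\ge r$, and let $r_{\mathcal X}=\max_{\mathcal X}\|x\|$. Treating the cases $\|x_0\|\le\bar w/2$ and $\|x_0\|>\bar w/2$ separately gives
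$$\|x_k\|\le\beta(\|x_0\|,k)+\frac{2\|x_0\|}{\bar w}\,\beta\big(r_{\mathcal X},\max\{k-N,0\}\big)+\chi\big(\sup_i\|w_i\|\big).$$

## 3 Certified Networks without Regularity Assumptions

We first turn a finite set of plans into a discontinuous law with one random grid per prediction step. We then replace its jumps by steep ramps and show that the closed loop is unlikely to meet them.

### 3.1 Ranked Random Grids

Let $\mathcal D$ be a finite, ordered set of plans. Put
$$\delta=\frac{\bar w}{8\Lambda},\qquad a_0=d_0=\delta,\qquad a_j=\frac{3N+j-1}{4N}\rho_j,\quad d_j=\frac{\rho_j}{4N}\quad(1\le j\le N).$$
Using $\rho_{j+1}=\lambda\rho_j+\bar w$, one checks that for $0\le j<N$,
$$a_j+d_j\le\rho_{j+1},\qquad \lambda(a_j+d_j)+\bar w/2\le a_{j+1}\le\rho_{j+1}. \tag{3}$$
Moreover, $a_N\ge\bar w/2$ and $a_N+d_N=\rho_N$. Define the deterministic sets
$$S_j=\mathcal X\cap\bigcup_{(z,v)\in\mathcal D}\mathbb B(z_j,a_j)\quad(j<N),\qquad S_N=\mathcal X_T\oplus\mathbb B(a_N).$$
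If the initial states of the plans form a $\delta$-cover of $\mathcal X_N$, then $\mathcal X_N\subseteq S_0$. Such a cover exists with at most $(1+c_pR/\delta)^n$ plans, where $R$ is the diameter of $\mathcal X$ in the maximum norm.

For $j=0,\dots,N$, *grid $j$* is the partition of $\mathbb R^n$ into half-open cubes of side $h_j=d_j/c_p$, translated by a shift $\xi_j$. The shifts are independent, and $\xi_j$ is uniform on $[0,h_j)^n$. Cells of grid $j$ have diameter $d_j$. Their boundaries are the *walls* of the grid.

A cell $Q$ of grid $j$ is *active* if it meets $S_j$. Each active cell receives an affine law:

- If $j<N$, take the first plan in $\mathcal D$ for which $Q$ meets $\mathbb B(z_j,a_j)$, and set $\pi_Q(x)=v_j+K(x-z_j)$.
- If $j=N$, set $\pi_Q(x)=K_Tx$.

The active cells of grid $j$ and their laws depend on $\xi_j$ but on no other shift. Let $T$ be the union of the active cells of grid $N$. Then $\mathbb B(\bar w/2)\subseteq S_N\subseteq T\subseteq\Phi$.

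**Lemma 5 (Progress).** Let $x\in\mathcal X$ lie in an active cell $Q$ of grid $j$, and let $\|w\|\le\bar w/2$. Then $\pi_Q(x)\in\mathcal U$ and
$$x^+:=f(x,\pi_Q(x))+w\in S_{\min\{j+1,N\}}\subseteq\mathcal X.$$

**Proof.** Let $j<N$, and let $(z,v)$ be the plan assigned to $Q$. Then $\|x-z_j\|\le a_j+d_j\le\rho_{j+1}$, so $\pi_Q(x)\in\mathcal U$ by (2). Assumption 1 and (3) give $\|x^+-z_{j+1}\|\le a_{j+1}$. This ball lies in $\mathcal X$ by (2), or by Assumption 2(i) if $j+1=N$. Hence $x^+\in S_{j+1}$.

If $j=N$, then $x\in\Phi$. Assumption 2(ii) gives $K_Tx\in\mathcal U$ and $x^+\in\mathcal X_T\oplus\mathbb B(\bar w/2)\subseteq S_N$. ∎

The *level* of a state is the largest $j$ for which its cell in grid $j$ is active. The *ranked law* $\kappa^\circ$ applies the law of that cell. By Lemma 5, under $\kappa^\circ$ the level increases at every step until it equals $N$.

### 3.2 The Network

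Fix $\eta\in(0,1)$ and define
$$w_*=\frac{\eta\,\bar w}{96\,n\,c_p\,N^3},\qquad t=\frac{w_*}{\Lambda}. \tag{4}$$
Let $G$ be the larger of the induced maximum norms of $K$ and $K_T$, and let $\bar u=\operatorname{diam}_\infty\mathcal U+GR$. Since $0\in\mathcal X$ and $0\in\mathcal U$, every law satisfies $\|\pi_Q(x)\|_\infty\le\bar u$ on $\mathcal X$.

List the active cells $Q_1,\dots,Q_M$ in order of nondecreasing grid index, and put $r_i(x)=(2\bar u/t)\operatorname{dist}_\infty(x,Q_i)$. Starting from $u^{(0)}(x)=K_Tx$, define componentwise
$$u^{(i)}=\max\Big\{\pi_{Q_i}-r_i,\ \min\big\{u^{(i-1)},\ \pi_{Q_i}+r_i\big\}\Big\},\qquad \kappa_{\rm NN}=u^{(M)}. \tag{5}$$
The distance to a cube is a maximum of $2n+1$ affine functions, so $\kappa_{\rm NN}$ is a feed-forward ReLU network.

Each component of $u^{(i)}$ lies between the corresponding components of $u^{(i-1)}$ and $\pi_{Q_i}$. Hence $\|u^{(i)}\|_\infty\le\bar u$ on $\mathcal X$, and for $x\in\mathcal X$,
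$$u^{(i)}(x)=\begin{cases}\pi_{Q_i}(x)&\text{if }x\in Q_i,\\ u^{(i-1)}(x)&\text{if }\operatorname{dist}_\infty(x,Q_i)\ge t.\end{cases} \tag{6}$$
The cells of grid $N$ come last and share one law. Therefore $\kappa_{\rm NN}(x)=K_Tx$ on all of $T$, including the walls inside $T$.

### 3.3 Constraint Satisfaction and Stability

Let $\bar x_0\in S_0$, and let $\nu=(\nu_k)$ satisfy $\|\nu_k\|\le\bar w/4$. The choice $\nu=0$ is allowed. The *reference run* is
$$\bar x_{k+1}=f(\bar x_k,\kappa^\circ(\bar x_k))+\nu_k .$$
Let $\ell_k$ be the level of $\bar x_k$, and let $\tau\le N$ be the first time at which $\ell_\tau=N$. Put $\Delta_k=\lambda^kt+s_kw_*$.

We call $(\bar x_0,\nu)$ *clear* if, for every $k\le\tau$ and every $j\ge\ell_k$, the distance from $\bar x_k$ to the walls of grid $j$ exceeds $\Delta_k+t$ in the maximum norm. One simulation of at most $N$ steps decides this property.

**Theorem 6 (Transfer of guarantees).** Suppose that Assumptions 1 and 2 hold. Let $\mathcal D$ be a finite set of plans, and let $\eta\in(0,1)$.

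(a) For every choice of shifts, $\kappa_{\rm NN}$ has Lipschitz constant at most
$$L_{\rm NN}=G+2\bar u\Lambda/w_*$$
in the maximum norm. It has width $O(n+m)$ and depth $O(M\log(n+1))$, where
$$M\le(N+1)\big(2+8c_pR\max\{\Lambda,N\}/\bar w\big)^n .$$

(b) Each fixed pair $(\bar x_0,\nu)$ as above is clear with probability at least $1-\eta$ over the shifts.

(c) If $(\bar x_0,\nu)$ is clear, then every run of (1) under $\kappa_{\rm NN}$ with
$$x_0\in\mathcal X,\qquad\|x_0-\bar x_0\|\le t,\qquad\|w_k-\nu_k\|\le w_*\ \text{ for all }k$$
succeeds.

**Proof.** We treat the three parts in turn.

**Step 1: Slope and size.** Each component of $\pi_{Q_i}\pm r_i$ is $L_{\rm NN}$-Lipschitz. Maxima and minima preserve this constant, so it does not grow along (5). One update takes $O(\log(n+1))$ layers of width $O(n+m)$, including the units that carry $x$ and $u^{(i)}$ forward. Every active cell meets $\mathcal X$, so grid $j$ has at most $(2+R/h_j)^n$ active cells. Since $d_j\ge\bar w/(8\max\{\Lambda,N\})$, part (a) follows.

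**Step 2: Avoiding the walls.** The reference run depends on all shifts. We show that, at the times when it must avoid the walls of grid $j$, it agrees with a run that does not depend on $\xi_j$.

Fix $j$. Define an auxiliary run $y_0=\bar x_0,y_1,\dots$ with the same disturbances $\nu_k$, but with levels and ranked law computed from grids $0,\dots,j-1$ only. Stop it after the step taken from level $j-1$. For $j=0$, it consists of $y_0$ alone. By Lemma 5, its levels increase strictly, so it is well defined and its last index is at most $j$. It depends only on $\xi_0,\dots,\xi_{j-1}$.

Suppose that $k\le\tau$ and $\ell_k\le j$. Then $\ell_0<\dots<\ell_{k-1}<j$. At these earlier times, no grid of index $j$ or higher was used by $\kappa^\circ$, so the two ranked laws agreed. Also, $\ell_i\le j-2$ for $i\le k-2$, so the auxiliary run has not stopped before index $k$. By induction, $\bar x_k=y_k$.

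Consequently, if the pair is not clear, then for some $j$ and some $k\le j$ the auxiliary point $y_k$ for grid $j$ is within $\Delta_k+t$ of a wall of that grid. Conditionally on $\xi_0,\dots,\xi_{j-1}$, this point is fixed and $\xi_j$ is uniform. A union bound over the coordinates shows that the event has probability at most
$$\frac{2n(\Delta_k+t)}{h_j}=2nc_p\,\frac{\Delta_k+t}{d_j}. \tag{7}$$

For $j=0$, we have $(\Delta_0+t)/d_0=16w_*/\bar w$. Now let $j\ge1$. For $k\ge1$ we have $\lambda^kt\le\lambda^{k-1}w_*\le s_kw_*$, and always $t\le w_*\le s_jw_*$. Hence $\Delta_k+t\le3s_jw_*$ for $0\le k\le j$, and $(\Delta_k+t)/d_j\le12Nw_*/\bar w$.

There are $(N+1)(N+2)/2\le3N^2$ pairs $(k,j)$. The probability that $(\bar x_0,\nu)$ is not clear is therefore at most
$$3N^2\cdot2nc_p\cdot16N\,w_*/\bar w=\eta .$$

**Step 3: Following the reference run.** Let the pair be clear, and consider a run as in (c). Note that $\|w_k\|\le\bar w/4+w_*\le\bar w/2$. We show by induction that
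$$x_k\in\mathcal X,\qquad\|x_k-\bar x_k\|\le\Delta_k\qquad(k\le\tau).$$
This holds for $k=0$. Suppose it holds for some $k\le\tau$. For every $j\ge\ell_k$, the states $x_k$ and $\bar x_k$ then lie in the same cell of grid $j$, and $x_k$ is farther than $t$ from all other cells of that grid.

Let $Q$ be the common cell in grid $\ell_k$, which is active. The common cells in the higher grids are inactive. By (6), the update for $Q$ sets the output to $\pi_Q(x_k)$, and no later update changes it. Thus $\kappa_{\rm NN}(x_k)=\pi_Q(x_k)$, while $\kappa^\circ(\bar x_k)=\pi_Q(\bar x_k)$. Lemma 5 shows that both inputs lie in $\mathcal U$ and that $x_{k+1}\in\mathcal X$. If $k<\tau$, Assumption 1 gives
$$\|x_{k+1}-\bar x_{k+1}\|\le\lambda\Delta_k+w_*=\Delta_{k+1},$$
which completes the induction.

At time $\tau$ we have $x_\tau\in T$. On $T$ the network equals $K_Tx$, and by Lemma 5 the state never leaves $T$. Finally, $\|x_0\|\le\bar w/2$ implies $x_0\in T$, and the same argument applies from time zero. The run succeeds. ∎

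Randomness is needed only in the design, as the next statement shows.

**Corollary 7.** Suppose that Assumptions 1 and 2 hold and that the initial states of $\mathcal D$ form a $\delta$-cover of $\mathcal X_N$. Let $\eta\in(0,1)$.

(a) For every probability measure $\mu$ on $\mathcal X_N$, there are a network (5) and a set $\mathcal X_{\rm c}$ with $\mu(\mathcal X_{\rm c})\ge1-\eta$ such that every run with $x_0\in\mathcal X_{\rm c}$ and $\sup_k\|w_k\|\le w_*$ succeeds.

(b) For every joint distribution of an initial state in $\mathcal X_N$ and a disturbance sequence bounded by $\bar w/4$, there is a network (5) whose run succeeds with probability at least $1-\eta$.

**Proof.** Being clear is a Borel condition on the shifts, $\bar x_0$ and $\nu$. Integrate Theorem 6(b) against the given distribution, taking $\nu=0$ in (a). By Fubini's theorem, for some choice of shifts the clear pairs have probability at least $1-\eta$. Apply Theorem 6(c). ∎

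Part (b) includes the bounded noise model of [7], up to the stated amplitude, and needs neither a density nor independence over time. Neither the dataset nor the network size depends on $\eta$. Only the steepness of the ramps does. For fixed $\lambda>1$, the bounds (7) sum geometrically over $k$, so that $N^3$ in (4) can be replaced by a $\lambda$-dependent multiple of $N^2$.

### 3.4 Covering All Feasible Initial States

The exceptional set disappears if the controller may make a single discrete choice at the initial time.

**Theorem 8 (Covering by $n+1$ networks).** Suppose that Assumptions 1 and 2 hold and that the initial states of $\mathcal D$ form a $\delta$-cover of $\mathcal X_N$. Let $q\ge n+1$, and put
$$A=1+\frac{96\,n\,c_p^2N^3\Lambda R}{\bar w},\qquad\eta=(2A^n)^{-1/(q-n)} .$$
Draw $q$ independent networks (5) from $\mathcal D$ with this $\eta$. With probability at least $1/2$, the following holds. For every $x_0\in\mathcal X_N$, one of the $q$ networks makes every run from $x_0$ with $\sup_k\|w_k\|\le w_*$ succeed.

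**Proof.** Cover $\mathcal X$ by at most $(1+c_pR/t)^n\le(A/\eta)^n$ cubes of side $t/c_p$. Choose one point of $S_0$ in each cube that meets $S_0$. Every $x_0\in\mathcal X_N$ is within $t$ of a chosen point.

By Theorem 6(b) with $\nu=0$, a chosen point is clear for none of the networks with probability at most $\eta^q$. The probability that this happens for some chosen point is at most $\eta^{q-n}A^n=1/2$. Outside this event, Theorem 6(c) proves the claim. ∎

The proof also gives the selection rule: take a network for which the chosen point near $x_0$ is clear. For $q=n+1$ the margin is small but explicit. For $q=n+1+\lceil n\log_2A\rceil$ we have $\eta\ge1/2$, so the whole feasible set is covered with margin at least $\bar w/(192nc_pN^3)$.

### 3.5 Design Procedure

Algorithm 1 collects the steps. None of its parameters refers to the regularity of $\kappa$.

**Algorithm 1: Construction of a certified network**

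1. **Design** the MPC for the bound $\bar w$.
2. **Solve** it on a $\delta$-cover of the initial states of interest, with $\delta=\bar w/(8\Lambda)$, and store the complete plans.
3. **Choose** $\eta$, and compute $w_*$ and $t$ from (4).
4. **Draw** the shifts and assign laws to the active cells.
5. **Output** the network (5).
6. **Test**, before operation, whether $(x_0,0)$ is clear. If so, all runs from $x_0$ with disturbances up to $w_*$ are certified. If not, use another draw.

For each $x_0\in S_0$, the expected number of draws is at most $1/(1-\eta)$.

**Remark 9 (Trained networks).** Suppose that the plans and the terminal controller keep an input margin $\epsilon$, as in [7], and that $f$ is $L_u$-Lipschitz in $u$. Let another network be within $\min\{\epsilon,w_*/(2L_u)\}$ of $\kappa_{\rm NN}$ on $\mathcal X$. Its error acts as a disturbance of size at most $w_*/2$. It therefore inherits constraint satisfaction from Theorem 6(c) with $w_*/2$ in place of $w_*$, and the stability estimate with its error included in the disturbance. The coverage certificate of [7] can thus be used with $\kappa_{\rm NN}$ as the teacher, whose global Lipschitz constant is known.

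**Remark 10 (Cost).** Let the stage cost $l$ and a function $V$ be Lipschitz on $\mathcal X\times\mathcal U$ and $\mathcal X$, respectively. Suppose that $l(z_j,v_j)+V(z_{j+1})-V(z_j)\le e$ along all stored plans, with $e\ge0$. For each $k<\tau$, the proofs above place $x_k$ and $x_{k+1}$ within $\rho_N$ of consecutive states $z_j,z_{j+1}$ of one plan, with $u_k=v_j+K(x_k-z_j)$. Summation gives
$$\sum_{k<\tau}l(x_k,u_k)+V(x_\tau)\le V(x_0)+N(e+C\rho_N)$$
for every run in Theorem 6(c). Here $C$ depends only on $K$ and the two Lipschitz constants.

## 4 Example: The Price of Continuity

We now show that the exceptional set, the loss $\eta/n$ and the number $n+1$ are unavoidable. In the example, each of $n$ coordinates is first transported without control and must then make a binary choice.

### 4.1 Plant and Controller Design

Use the maximum norm, $\mathcal X=[-20,20]^n$ and $\mathcal U=[-2,2]^n$. Let $f_i(x,u)=g(x_i,u_i)$ for a smooth, compactly supported function $g$. For $|u|\le2$, and writing $y=x+10$, prescribe the following values.

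| Region | $g(x,u)$ |
|---|---|
| $\lvert x\rvert\le5$ | $0$ |
| $9\le x\le11$ | $x-20$ |
| $u=1,\ 0\le y\le2$; or $u=-1,\ -2\le y\le0$ | $0$ |
| $\lvert y\rvert\le2$ and one of: $\lvert u\rvert\le\frac12$; $u\ge0,\ y\le-\frac34$; $u\le0,\ y\ge\frac34$ | $30$ |

The four regions are disjoint and compact, so such a $g$ exists. Fix one, independently of $n$, and let $\lambda\ge1$ be its Lipschitz constant in $x$. Assumptions 1 and 2 hold with
$$N=2,\quad K=K_T=0,\quad\mathcal X_T=[-1,1]^n,\quad\Phi=[-5,5]^n,\quad\bar w=\frac4{1+\lambda}.$$
Every $z_0\in I:=[9,11]^n$ is feasible. Take $v_0=0$, and let the components of $v_1\in\{-1,1\}^n$ be the signs of those of $z_1+10\cdot\mathbf 1$. Then $z_2=0$.

Let $\mu$ be the uniform distribution on $I$. For a continuous state feedback $\pi$ and $w\in[0,1]$, let $\mathrm{Safe}(\pi,w)$ be the set of $x_0\in I$ from which $x_1,x_2\in\mathcal X$ and $u_0,u_1\in\mathcal U$ for all disturbances bounded by $w$. This set is compact. It contains every initial state in $I$ from which all such runs succeed.

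### 4.2 Results

We use two classical facts.

- *Brunn–Minkowski inequality* [20]. Nonempty compact sets $E,F\subset\mathbb R^n$ satisfy $\operatorname{vol}(E\oplus F)^{1/n}\ge\operatorname{vol}(E)^{1/n}+\operatorname{vol}(F)^{1/n}$.
- *Lebesgue's covering theorem* [21]. If finitely many closed sets cover an $n$-cube and none meets two opposite faces, then some point lies in at least $n+1$ of them.

**Theorem 11 (Lower bounds).** Consider the plant of Section 4.1.

(a) Let $\pi$ be continuous with Lipschitz constant $L\in(0,\infty]$, and let $w\in[0,1]$. Then
$$\mu(\mathrm{Safe}(\pi,w))\le e^{-n\theta/15},\qquad\theta=\min\Big\{1,\ w+\frac1{3L}\Big\}.$$
In particular, if this measure is at least $1-\eta$ with $0<\eta<1/30$, then
$$w\le\frac{30\eta}{n},\qquad L\ge\frac{n}{90\eta}.$$

(b) If $\pi_1,\dots,\pi_q$ are continuous and the sets $\mathrm{Safe}(\pi_i,0)$ cover $I$, then $q\ge n+1$.

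**Proof.** Let $x_0\in\mathrm{Safe}(\pi,w)$ and $y=x_0-10\cdot\mathbf 1\in[-1,1]^n$. Whatever the first input in $\mathcal U$, the possible values of $x_1+10\cdot\mathbf 1$ fill the ball $\mathbb B(y,w)$.

On this ball, no coordinate may enter the fourth region of the table, since the next state would leave $\mathcal X$. Hence each component of the second input has modulus greater than $1/2$. By continuity, the sign vector $\sigma\in\{-1,1\}^n$ of that input is constant on the ball. Moreover, $\sigma_i=1$ forces $y_i>-3/4$, and $\sigma_i=-1$ forces $y_i<3/4$.

Let $E_\sigma$ be the set of all such $y$ with sign vector $\sigma$. These sets are compact and pairwise disjoint. Each lies in a cube of side $7/4$, and none meets two opposite faces of $[-1,1]^n$.

(a) Second inputs with different sign vectors differ by more than $1$. The sets $E_\sigma\oplus\mathbb B(w)$ are therefore disjoint and at distance at least $1/L$ from each other. It follows that the sets $E_\sigma\oplus\mathbb B(\theta)$ are disjoint. They all lie in a cube of side $2+2\theta$.

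Since $\operatorname{vol}(E_\sigma)^{1/n}\le7/4$, the Brunn–Minkowski inequality gives
$$\operatorname{vol}(E_\sigma\oplus\mathbb B(\theta))\ge(1+8\theta/7)^n\operatorname{vol}(E_\sigma).$$
Summing over $\sigma$ and dividing by $2^n$, we obtain
$$\mu(\mathrm{Safe}(\pi,w))\le\Big(\frac{1+\theta}{1+8\theta/7}\Big)^n\le\Big(1-\frac\theta{15}\Big)^n\le e^{-n\theta/15}.$$
If the left side is at least $1-\eta$, then $n\theta/15\le-\ln(1-\eta)\le2\eta$. Thus $\theta\le30\eta/n<1$, which gives both bounds.

(b) The sets $E_\sigma$ of the $q$ feedbacks together cover $[-1,1]^n$. By Lebesgue's theorem, some point lies in $n+1$ of them. Sets belonging to the same feedback are disjoint, so $q\ge n+1$. ∎

For this plant, $\bar w$, $\lambda$ and $\bar u$ do not depend on $n$. Theorem 6 and Corollary 7 give a margin of order $\eta/n$ and a Lipschitz constant of order $n/\eta$. By part (a), both orders are optimal, whatever the architecture, size or training method of a continuous state feedback.

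Part (b) shows that Theorem 8 uses the least possible number of networks. With $q=1$, it also shows that every continuous state feedback fails on a nonempty, relatively open subset of $I$. Hence the probability $\eta$ in Corollary 7 cannot be replaced by zero.

## 5 Conclusion

For Lipschitz plants and tube-tightened MPC with a linear terminal controller, constraint satisfaction and input-to-state stability can be transferred to an ordinary ReLU network without any regularity of the MPC law. The coverage radius, Lipschitz constant and disturbance margin are known before the design starts. Continuity has a price: either a small set of initial states is excluded, or one of $n+1$ networks is chosen at the outset. The disturbance margin also shrinks, and in the maximum norm we determined its optimal dependence on $n$ and on the excluded probability.

The networks remain exponentially large in the state dimension, as the datasets of coverage-based certification do, and our constants are conservative. We do not know the optimal dependence of the margin on the horizon. In particular, Theorem 11 does not show that any loss in $N$ is necessary.

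## References

[1] S. Madrigal, A. Visioli, O. Arrieta, R. Vilanova. When neural networks replace controllers: A review of inherited properties and closed-loop guarantees. arXiv:2612.32695, 2026.

[2] M. Hertneck, J. Köhler, S. Trimpe, F. Allgöwer. Learning an approximate model predictive controller with guarantees. *IEEE Control Systems Letters*, 2018.

[3] A. Tokmak, C. Fiedler, M. N. Zeilinger, S. Trimpe, J. Köhler. Automatic nonlinear MPC approximation with closed-loop guarantees. *IEEE Transactions on Automatic Control*, 2025.

[4] X. Li, K. You. ReLU networks for model predictive control: Network complexity and performance guarantees. arXiv:2601.16764, 2026.

[5] H. Hose, J. Köhler, M. N. Zeilinger, S. Trimpe. Approximate nonlinear model predictive control with safety-augmented neural networks. *IEEE Transactions on Control Systems Technology*, 2025.

[6] A. A. Wang, K. Margellos, M. Cannon. Stability certification for approximate nonlinear model predictive control. arXiv:2611.18401, 2026.

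[7] H. Alsmeier, M. Pfefferkorn, R. Findeisen. Certified neural approximation of robust nonlinear model predictive control. arXiv:2610.29559, 2026.

[8] E. S. Meadows, M. A. Henson, J. W. Eaton, J. B. Rawlings. Receding horizon control and discontinuous state feedback stabilization. *International Journal of Control*, 1995.

[9] E. D. Sontag. Feedback stabilization using two-hidden-layer nets. *IEEE Transactions on Neural Networks*, 1992.

[10] R. R. Burridge, A. A. Rizzi, D. E. Koditschek. Sequential composition of dynamically dexterous robot behaviors. *International Journal of Robotics Research*, 1999.

[11] R. Tedrake, I. R. Manchester, M. Tobenkin, J. W. Roberts. LQR-trees: Feedback motion planning via sums-of-squares verification. *International Journal of Robotics Research*, 2010.

[12] F. Ancona, A. Bressan. Patchy vector fields and asymptotic stabilization. *ESAIM: Control, Optimisation and Calculus of Variations*, 1999.

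[13] D. S. Hochbaum, W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 1985.

[14] J. R. Lee, A. Naor. Extending Lipschitz functions via random metric partitions. *Inventiones Mathematicae*, 2005.

[15] J. Lu, Z. Shen, H. Yang, S. Zhang. Deep network approximation for smooth functions. *SIAM Journal on Mathematical Analysis*, 2021.

[16] M. Farber. Topological complexity of motion planning. *Discrete & Computational Geometry*, 2003.

[17] Y. Baryshnikov. Topological perplexity of feedback stabilization. *Journal of Applied and Computational Topology*, 2023.

[18] D. Limón Marruedo, T. Álamo, E. F. Camacho. Input-to-state stable MPC for constrained discrete-time nonlinear systems with bounded additive uncertainties. *IEEE Conference on Decision and Control*, 2002.

[19] Z.-P. Jiang, Y. Wang. Input-to-state stability for discrete-time nonlinear systems. *Automatica*, 2001.

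[20] R. J. Gardner. The Brunn–Minkowski inequality. *Bulletin of the American Mathematical Society*, 2002.

[21] W. Hurewicz, H. Wallman. *Dimension Theory*. Princeton University Press, 1941.
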